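\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Error Bounds for\\ Compressive Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azizyan, Krishnamurthy and Singh showed that the covariance of $n$ arbitrary vectors in $\RR^d$ can be estimated from an independent $m$-dimensional random projection of each vector, with effective sample size $nm^2/d^2$.
This paper gives a short proof of their infinity and spectral norm bounds.
Each follows from one estimate on the uncentered moments of a single observation.
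The spectral bound is recovered in full, with explicit constants.
The infinity norm bound improves by a logarithmic factor and holds at every confidence level.
Short proofs of the accompanying Gaussian minimax lower bounds are also given.
\end{abstract}

\section{Introduction}

Many statistical procedures, principal components analysis among them, depend on the data only through a covariance matrix.
When measurements are expensive, one would like to estimate this matrix from a few linear measurements of each sample.
Azizyan, Krishnamurthy and Singh~\cite{AKS} proved that even one measurement per sample suffices, as long as it is drawn afresh each time.
Their main result is a pair of error bounds, in infinity and spectral norm, that hold for every data sequence.

The first part of this paper reproves these two bounds for the same estimator (Theorems~\ref{thm:inf} and~\ref{thm:spec}).
The second part, which the first does not use, reproves the Gaussian lower bounds showing that the rates are optimal up to logarithms (Theorems~\ref{thm:inf-lower} and~\ref{thm:spec-lower}).

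The estimator is a linear function of the matrices $zz^T$, where $z$ is a projected sample.
Two observations shorten its analysis.
First, these matrices should be neither centered nor split into pieces.
Left as they are, they have rank one, so $(zz^T)^p=\|z\|_2^{2p-2}zz^T$, and one formula gives all their moments.
Its case $p=1$ is the bias, and its cases $p\ge2$ give the spectral bound.
Second, a squared coordinate of $z$ is dominated by $\omega$ times an independent subexponential variable, where $\omega\in[0,1]$ has second moment of order $m^2/d^2$.
The crude inequality $\omega^p\le\omega^2$ retains this variance and leaves only factorial moment growth.
This gives the infinity norm bound with no conditioning or truncation.

After the setup below, Section~\ref{sec:related} compares the argument with earlier work.
Section~\ref{sec:estimator} recalls the estimator, Sections~\ref{sec:upper} and~\ref{sec:lower} state the results, and Section~\ref{sec:proofs} contains all the proofs.

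\subsection{Setup}

Fix $d\ge2$ and $1\le m\le d$, and write $\rho=m/d$.
Let $x_1,\dots,x_n\in\RR^d$ be arbitrary fixed vectors, forming the columns of a matrix $X$.
Let $\Phi_1,\dots,\Phi_n$ be the orthogonal projections onto independent, uniformly random $m$-dimensional subspaces of $\RR^d$.
We observe the pairs $(\Phi_t,z_t)$, where $z_t=\Phi_tx_t$, and the target is
\[
\Sigma=\frac1n\sum_{t=1}^nx_tx_t^T .
\]
For a matrix $M$, we write $\|M\|_\infty$ for its largest absolute entry, $\|M\|_2$ for its spectral norm, and $\|M\|_{2,\infty}$ for the largest Euclidean norm of a column.
For symmetric matrices, $\preceq$ is the semidefinite order and $|M|=(M^2)^{1/2}$.
The standard basis is $e_1,\dots,e_d$, and $(2p-1)!!=1\cdot3\cdots(2p-1)$.

\section{Related Work}
\label{sec:related}

The closest work is~\cite{AKS}, which sharpened an earlier analysis by the same authors~\cite{KAS}.
We know of no other proof of its bounds.
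Later papers on the problem, such as~\cite{PA,PB,CYZLK}, use different measurement models.
From~\cite{AKS} we take the estimator, the reduction in Proposition~\ref{prop:debias}, the description of a projected vector in Lemma~\ref{lem:proj}, and the form of the hard instances together with their divergence bound.
All of these are proved here.

The main difference lies in the concentration arguments, which fill most of the appendix of~\cite{AKS}.
For the spectral norm, that paper splits $zz^T$ into three matrices, bounds all central moments of each by a separate calculation, and applies Tropp's subexponential matrix Bernstein inequality~\cite[Theorem~6.2]{Tropp} three times.
Here that work is done by~\eqref{eq:moments} and~\eqref{eq:spec-moment}.
For the infinity norm, it passes to quadratic forms, splits them in three, and conditions on auxiliary Beta variables.
Three further deviation bounds are then needed to remove the conditioning.
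Here that work is done by~\eqref{eq:inf-moment}.

The general tools are known.
Bernstein's inequality with uncentered moments is classical for scalars~\cite[Theorem~2.10]{BLM}, and Lemma~\ref{lem:bern} is the same argument within Tropp's matrix Laplace transform method~\cite{Tropp}.
The use of $(zz^T)^2=\|z\|_2^2zz^T$ in covariance estimation is familiar from Rudelson~\cite{Rudelson}, and Gittens and Tropp~\cite{GT} use uncentered moments of Gaussian outer products in the same way as we do for projected vectors.
Our lower bounds avoid constructing a packing by using a small-ball form of Fano's inequality, an idea found in~\cite{DW,CGZ,GMS}.

\section{The Covariance Estimator}
\label{sec:estimator}

Let $W=\frac1n\sum_{t}z_tz_t^T$.
The estimator of~\cite{AKS}, written there in terms of $\hat\Sigma_1=W/\rho^2$, is
\begin{equation}
\label{eq:estimator}
\hat\Sigma=\frac{W-\beta\tr(W)I}{\alpha},
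\qquad
\alpha=\frac{m(dm+d-2)}{d(d+2)(d-1)},
\qquad
\beta=\frac{d-m}{(d+2)(d-1)}.
\end{equation}
Its error is controlled by the fluctuations of $W$.

\begin{proposition}[De-biasing]
\label{prop:debias}
We have $\EE\hat\Sigma=\Sigma$. In both the infinity and the spectral norm,
\[
\|\hat\Sigma-\Sigma\|\le2\rho^{-2}\,\|W-\EE W\|.
\]
\end{proposition}

\section{Upper Bounds and Consequences}
\label{sec:upper}

\begin{theorem}[$\ell_\infty$ Upper Bound]
\label{thm:inf}
Let $\delta\in(0,1)$ and $L=\log(2d^2/\delta)$. With probability at least $1-\delta$,
\[
\|\hat\Sigma-\Sigma\|_\infty\le\|X\|_\infty^2\left(16\sqrt{\frac{d^2L}{nm^2}}+\frac{8d^2L}{nm^2}\right).
\]
\end{theorem}

\begin{theorem}[Spectral Upper Bound]
\label{thm:spec}
Let $\delta\in(0,1)$ and $L=\log(2d/\delta)$, and put
\[
S_1=\Big\|\frac1n\sum_{t=1}^n\|x_t\|_2^2\,x_tx_t^T\Big\|_2,
\qquad
S_2=\frac1n\sum_{t=1}^n\|x_t\|_2^4 .
\]
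With probability at least $1-\delta$,
\[
\|\hat\Sigma-\Sigma\|_2\le12\sqrt{\Big(\frac dmS_1+\frac d{m^2}S_2\Big)\frac Ln}+\frac{6d\,\|X\|_{2,\infty}^2L}{nm}.
\]
\end{theorem}

These statements contain the corresponding ones in~\cite{AKS}.
\begin{enumerate}
\item The infinity norm bound there has $\log^3(nd/\delta)$ under the square root and $\log^2(nd/\delta)$ in the second term, and it assumes $\delta\ge4d^2e^{-n/9600}$.
Since $\log(2d^2/\delta)\le3\log(nd/\delta)$ and $\log(nd/\delta)\ge\log2$, Theorem~\ref{thm:inf} implies it with $\kappa=40$ and for every $\delta$.
\item Since $\log(2d/\delta)\le2\log(d/\delta)$ and the square root is subadditive, Theorem~\ref{thm:spec} implies the spectral bound there with $\kappa_1=17$ and $\kappa_2=12$.
\end{enumerate}

For comparison with the lower bounds, we record the Gaussian case.

\begin{corollary}[Gaussian Upper Bounds]
\label{cor:gauss}
Let $x_1,\dots,x_n$ be i.i.d.\ $\mathcal N(0,\Gamma)$, independent of the projections.
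Let $\delta\in(0,1)$, $\ell=\log(nd/\delta)$ and $\psi(y)=\sqrt y+y$.
For a universal constant $C$, with probability at least $1-\delta$,
\[
\|\hat\Sigma-\Gamma\|_\infty\le C\|\Gamma\|_\infty\,\ell\,\psi\Big(\frac{d^2\ell}{nm^2}\Big),
\qquad
\|\hat\Sigma-\Gamma\|_2\le C\|\Gamma\|_2\,\psi\Big(\frac{d^3\ell^2}{nm^2}\Big).
\]
\end{corollary}

\section{Lower Bounds}
\label{sec:lower}

In the model of Corollary~\ref{cor:gauss}, fix $\eta>0$ and consider the minimax risk
\[
\inf_T\ \sup_{\Gamma\succeq0,\ \|\Gamma\|\le\eta}\EE\|T-\Gamma\|,
\]
where $T$ ranges over all estimators based on $(\Phi_t,z_t)_{t\le n}$.
Call it $\mathcal R_\infty$ for the infinity norm and $\mathcal R_2$ for the spectral norm.

\begin{theorem}[$\ell_\infty$ Lower Bound]
\label{thm:inf-lower}
For $d\ge2$ and every $n$,
\[
\mathcal R_\infty\ge\frac\eta{12}\min\Big\{1,\sqrt{\frac{d^2\log d}{5nm^2}}\Big\}.
\]
\end{theorem}

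\begin{theorem}[Spectral Lower Bound]
\label{thm:spec-lower}
For $d\ge10$ and every $n$,
\[
\mathcal R_2\ge\frac\eta{16}\min\Big\{1,\sqrt{\frac{d^3}{9nm^2}}\Big\}.
\]
\end{theorem}

These imply the Gaussian lower bounds of~\cite{AKS}, which are $\frac\eta{14}\sqrt{d^2\log d/(15nm^2)}$ for $n\ge d^2\log d/(5m^2)$, and $\frac\eta{408}\sqrt{d^3/(nm^2)}$ for $n\ge d^3/(576m^2)$.
That paper also gives applications, and lower bounds for fixed data and for a shared projection, which we do not revisit.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminary Tools}

Let $\Phi$ be a uniformly random orthogonal projection of rank $m$ in $\RR^d$.

\begin{lemma}[One projection]
\label{lem:proj}
For a unit vector $u$, let $\omega=\|\Phi u\|_2^2\in[0,1]$ and $\mu_p=\EE\omega^p$.
\begin{enumerate}
\item[(a)] For integers $p\ge1$, we have $\mu_p=\prod_{j=0}^{p-1}\frac{m+2j}{d+2j}\le(2p-1)!!\,\rho^p$. This also holds when $d=1$.
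\item[(b)] $\Phi u\eqd\omega u+\sqrt{\omega(1-\omega)}\,\theta$, where $\theta$ is a uniform unit vector in $u^\perp$, independent of $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By rotation invariance, $\omega\eqd(g_1^2+\dots+g_m^2)/\|g\|_2^2$ with $g\sim\mathcal N(0,I_d)$.
This ratio is independent of $\|g\|_2$, so $\mu_p=\EE(\chi_m^2)^p/\EE(\chi_d^2)^p$, which is the stated product.
The factor with index $j$ is at most $(2j+1)\rho$.

(b) Since $u^T\Phi u=\omega$, the vector $r=\Phi u-\omega u$ lies in $u^\perp$ and has squared length $\omega-\omega^2$.
Let $O$ be uniform among the orthogonal maps fixing $u$, and independent of $\Phi$.
Then $\Phi u\eqd O\Phi O^Tu=\omega u+Or$.
Given $\Phi$, the vector $Or$ is uniform on the sphere of radius $\|r\|_2$ in $u^\perp$.
\end{proof}

The only non-elementary input to Theorems~\ref{thm:inf} and~\ref{thm:spec} is the following consequence of Lieb's concavity theorem~\cite[Lemma~3.4]{Tropp}, which also underlies the Bernstein inequality used in~\cite{AKS}.
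For finitely many independent, bounded, symmetric random matrices $Y_t$,
\begin{equation}
\label{eq:lieb}
\EE\tr\exp\Big(\sum_tY_t\Big)\le\tr\exp\Big(\sum_t\log\EE e^{Y_t}\Big).
\end{equation}
Theorem~\ref{thm:inf} needs only the scalar case, which is immediate from independence.

\begin{lemma}[Bernstein inequality with uncentered moments]
\label{lem:bern}
Let $Z_1,\dots,Z_n$ be independent, bounded, symmetric $k\times k$ random matrices, and let $\sigma,b,L>0$.
Suppose that $\frac1n\sum_t\EE|Z_t|^p\preceq p!\,\sigma^2b^{p-2}I$ for all integers $p\ge2$.
Then, with probability at least $1-2ke^{-L}$,
\[
\Big\|\frac1n\sum_{t}(Z_t-\EE Z_t)\Big\|_2\le2\sigma\sqrt{\frac Ln}+\frac{bL}n .
\]
\end{lemma}

\begin{proof}
Let $S=\sum_t(Z_t-\EE Z_t)$ and $0<\lambda<1/b$.
Using $\log M\preceq M-I$ and $Z_t^p\preceq|Z_t|^p$,
\[
\sum_t\big(\log\EE e^{\lambda Z_t}-\lambda\EE Z_t\big)
\preceq\sum_t\sum_{p\ge2}\frac{\lambda^p}{p!}\EE|Z_t|^p
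\preceq cI,
\qquad c=\frac{n\sigma^2\lambda^2}{1-b\lambda}.
\]
Apply~\eqref{eq:lieb} to $\lambda Z_1,\dots,\lambda Z_n$ and the constant matrix $-\lambda\sum_t\EE Z_t$ to get $\EE e^{\lambda\,\lambda_{\max}(S)}\le\EE\tr e^{\lambda S}\le ke^c$.
By Markov's inequality, $\lambda_{\max}(S)\le(c+L)/\lambda$ with probability at least $1-ke^{-L}$.
For $1/\lambda=b+\sigma\sqrt{n/L}$, this threshold equals $2\sigma\sqrt{nL}+bL$.
The same argument applies to the matrices $-Z_t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:debias}}

Let $u$ be a unit vector and $z=\Phi u$, so that $(zz^T)^p=\omega^{p-1}zz^T$.
Substitute Lemma~\ref{lem:proj}(b), and use $\EE\theta=0$ and $\EE\theta\theta^T=(I-uu^T)/(d-1)$.
For every integer $p\ge1$ this gives
\begin{equation}
\label{eq:moments}
\EE(zz^T)^p=\mu_{p+1}\,uu^T+\nu_p\,(I-uu^T),
\qquad
\nu_p=\frac{\mu_p-\mu_{p+1}}{d-1}=\frac{(d-m)\,\mu_p}{(d+2p)(d-1)}\le\frac{\mu_p}d .
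\end{equation}
Take $p=1$, where $\nu_1=\rho\beta$ and $\mu_2-\nu_1=\alpha$.
Rescaling and averaging over the samples gives $\EE W=\alpha\Sigma+\rho\beta\tr(\Sigma)I$.
Also $\EE\tr W=\rho\tr\Sigma$, because $\mu_1=\rho$.
Hence $\EE\hat\Sigma=\Sigma$, and so
\[
\hat\Sigma-\Sigma=\frac{\Delta-\beta\tr(\Delta)I}{\alpha},\qquad\Delta=W-\EE W.
\]
In either norm, $\|I\|=1$ and $|\tr\Delta|\le d\|\Delta\|$.
The claim follows because $0\le\beta\le1/d$ and $\alpha=\rho^2+\rho\beta(d-2)/d\ge\rho^2$. \qed

\subsection{Upper Bounds}

Both theorems are trivial for $X=0$, so assume $X\ne0$.
Below, $p\ge2$ is an integer.

\medskip
\noindent\textbf{$\ell_\infty$-norm Bound:}
Let $K=\|X\|_\infty$, and fix $t$ and $i$.
By Lemma~\ref{lem:proj}(b) with $u=e_i$, and then Cauchy--Schwarz,
\[
(e_i^Tz_t)^2=(x_t^T\Phi_te_i)^2
\eqd\omega\big(\sqrt\omega\,x_t^Te_i+\sqrt{1-\omega}\,x_t^T\theta\big)^2
\le\omega\big(K^2+(x_t^T\theta)^2\big).
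\]
The component of $x_t$ in $e_i^\perp$ has squared length at most $(d-1)K^2$, and $\theta\theta^T$ is a uniform rank-one projection of this $(d-1)$-dimensional space.
Lemma~\ref{lem:proj}(a) therefore gives $\EE(x_t^T\theta)^{2p}\le(2p-1)!!\,K^{2p}$.
Moreover $\EE\omega^p\le\EE\omega^2\le3\rho^2$.
By independence and convexity,
\begin{equation}
\label{eq:inf-moment}
\EE(e_i^Tz_t)^{2p}\le3\rho^2\cdot2^{p-1}\big(1+(2p-1)!!\big)K^{2p}\le p!\,\rho^2(4K^2)^p,
\end{equation}
where the last step uses $1+(2p-1)!!\le4\cdot6\cdots(2p)=2^{p-1}p!$.

The entry $W_{ij}$ is the average of the scalars $Z_t=(e_i^Tz_t)(e_j^Tz_t)$.
By Cauchy--Schwarz, $\EE|Z_t|^p$ is also at most $p!\,\rho^2(4K^2)^p$.
Apply Lemma~\ref{lem:bern} with $k=1$, $\sigma=4\rho K^2$ and $b=4K^2$, and take a union bound over the entries.
With probability at least $1-2d^2e^{-L}=1-\delta$,
\[
\|W-\EE W\|_\infty\le K^2\big(8\rho\sqrt{L/n}+4L/n\big).
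\]
Proposition~\ref{prop:debias} now gives Theorem~\ref{thm:inf}. \qed

\medskip
\noindent\textbf{Spectral-norm Bound:}
Since $(2p+1)!!=\prod_{j=1}^p(2j+1)\le3^pp!$, Lemma~\ref{lem:proj}(a) shows that $\mu_p$ and $\mu_{p+1}/\rho$ are both at most $p!\,(3\rho)^p$.
So~\eqref{eq:moments}, rescaled from $u$ to $x_t$, gives
\begin{equation}
\label{eq:spec-moment}
\EE(z_tz_t^T)^p\preceq p!\,(3\rho)^p\,\|X\|_{2,\infty}^{2(p-2)}\Big(\rho\,\|x_t\|_2^2\,x_tx_t^T+\frac{\|x_t\|_2^4}d\,I\Big).
\end{equation}
The average over $t$ of the matrix in parentheses is at most $(\rho S_1+S_2/d)I$.
Thus Lemma~\ref{lem:bern} applies to $Z_t=z_tz_t^T\succeq0$ with $k=d$, $\sigma^2=9\rho^2(\rho S_1+S_2/d)$ and $b=3\rho\|X\|_{2,\infty}^2$.
With probability at least $1-2de^{-L}=1-\delta$,
\[
\|W-\EE W\|_2\le6\rho\sqrt{(\rho S_1+S_2/d)L/n}+3\rho\|X\|_{2,\infty}^2L/n .
\]
Proposition~\ref{prop:debias} now gives Theorem~\ref{thm:spec}. \qed

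\medskip
This completes the proof of the main result. The rest of the section concerns Gaussian data.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:gauss}:}
We use a standard fact that follows from~\cite[Corollary~5.35]{Vershynin}.
For $n$ i.i.d.\ $\mathcal N(0,\Gamma)$ vectors in $\RR^k$ and $s>0$, with probability at least $1-2e^{-s^2/2}$ we have $\|\Sigma-\Gamma\|_2\le(2h+h^2)\|\Gamma\|_2$, where $h=(\sqrt k+s)/\sqrt n$.
Apply this to the whole vectors and to each pair of coordinates, and apply the Gaussian tail bound to each entry of $X$.
With probability at least $1-\delta/3$, and with $\lesssim$ hiding universal constants,
\[
\|\Sigma-\Gamma\|_2\lesssim\|\Gamma\|_2\,\psi(d\ell/n),\qquad
\|\Sigma-\Gamma\|_\infty\lesssim\|\Gamma\|_\infty\,\psi(\ell/n),\qquad
\|X\|_\infty^2\lesssim\ell\,\|\Gamma\|_\infty .
\]
Given such an $X$, apply Theorems~\ref{thm:inf} and~\ref{thm:spec} with $\delta/3$ in place of $\delta$.
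The first claim follows from the triangle inequality.
For the second, let $y=d^3\ell^2/(nm^2)$.
We have $S_2/d\le S_1\le\|X\|_{2,\infty}^2\|\Sigma\|_2$, where $\|X\|_{2,\infty}^2\le d\|X\|_\infty^2\lesssim d\ell\|\Gamma\|_2$ and $\|\Sigma\|_2\lesssim(1+y)\|\Gamma\|_2$.
Therefore $\|\hat\Sigma-\Sigma\|_2\lesssim(\sqrt{y(1+y)}+y)\|\Gamma\|_2\lesssim\psi(y)\|\Gamma\|_2$, and the triangle inequality finishes the proof. \qed

\subsection{Lower Bounds}

One lemma serves for both norms.

\begin{lemma}
\label{lem:fano}
Fix either norm, and let $s>0$, $q\in(0,1)$ and $\tau\in(0,\frac12]$.
Let $v$ be a random unit vector such that, for every matrix $B$, the event $\|vv^T-B\|<s$ has probability at most $q$.
Then the minimax risk is at least
\[
\eta\tau s\left(1-\frac{\frac32n\rho^2\tau^2+\log(2-q)}{\log(1/q)}\right).
\]
\end{lemma}

\begin{proof}
The matrix $\Gamma_v=\eta(I-\tau vv^T)$ is positive definite, and both of its norms are at most $\eta$.
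Let $\PP$ be the joint law of $v$ and the observations when the samples have covariance $\Gamma_v$.
Let $\QQ$ be their joint law when the samples have covariance $\eta I$ and are independent of $v$.

Given $v$ and $\Phi_t$, the two laws of $z_t$ are centered Gaussians on the range of $\Phi_t$.
They differ only in the direction $\Phi_tv$, where the ratio of variances is $1-\tau\omega$ with $\omega=\|\Phi_tv\|_2^2$.
Since $-y-\log(1-y)\le y^2$ on $[0,\frac12]$,
\[
KL(\PP\,\|\,\QQ)=\frac n2\,\EE\big[-\tau\omega-\log(1-\tau\omega)\big]\le\frac n2\tau^2\mu_2\le\frac32n\rho^2\tau^2 .
\]
For an estimator $T$, let $E$ be the event $\|T-\Gamma_v\|<\eta\tau s$.
Under $\QQ$ the estimator is independent of $v$, so $\QQ(E)\le q$.
The variational inequality $\EE_\PP f\le KL(\PP\,\|\,\QQ)+\log\EE_\QQ e^f$, applied to $f=\log(1/q)\mathbf 1_E$, gives
\[
\PP(E)\log(1/q)\le KL(\PP\,\|\,\QQ)+\log(2-q).
\]
Finally, the worst-case risk of $T$ is at least $\eta\tau s\,(1-\PP(E))$.
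\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:inf-lower}:}
Let $v$ be uniform on $\{e_1,\dots,e_d\}$.
The matrices $e_ie_i^T$ are at mutual distance $1$, so we may take $s=1/2$ and $q=1/d$.
Let $\tau=\frac12\min\{1,\sqrt{\log d/(5n\rho^2)}\}$.
The fraction in Lemma~\ref{lem:fano} is at most $\frac3{40}+\frac{\log(2-1/d)}{\log d}$.
The second term is below $0.59$ for $d=2$ and below $1/2$ for $d\ge3$, so the sum is below $2/3$.
Hence $\mathcal R_\infty\ge\eta\tau/6$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:spec-lower}:}
Let $v$ be uniform on the cube $\{\pm d^{-1/2}\}^d$, and let $s=1/4$.
Given $B$, we may assume that $\|ww^T-B\|_2<s$ for some $w$ in the cube.
Then $\|vv^T-B\|_2<s$ forces $\sqrt{1-(v^Tw)^2}=\|vv^T-ww^T\|_2<1/2$, that is, $(v^Tw)^2>3/4$.
As $v^Tw$ is an average of $d$ independent signs, Hoeffding's inequality bounds the probability of this by $2e^{-3d/8}\le e^{-d/4}$.
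Take $q=e^{-d/4}$ and $\tau=\frac12\min\{1,\sqrt{d/(9n\rho^2)}\}$.
For $d\ge10$ the fraction in Lemma~\ref{lem:fano} is at most $\frac16+\frac{4\log2}{d}<\frac12$.
Hence $\mathcal R_2\ge\eta\tau/8$. \qed

\section{Conclusions}

Both error bounds of Azizyan, Krishnamurthy and Singh follow from one Bernstein inequality and the uncentered moments of one projected vector.
The same moments explain the effective sample size $nm^2/d^2$.
The quantity $\EE\omega^2$, of order $m^2/d^2$, bounds the variance of an entry in~\eqref{eq:inf-moment} and the information in one observation in Lemma~\ref{lem:fano}.

\end{document}
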